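# Finite termination of the relaxation modulus-based Jacobi method by prescribed scalar parameters: a criterion for $M$-matrices and an obstruction for $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a finite sequence of scalar relaxation parameters, fixed in advance, can make the relaxation modulus-based Jacobi method solve a linear complementarity problem exactly for all right-hand sides and initial vectors. For $M$-matrices, under the usual lower bound on the diagonal parameter matrix, this is possible if and only if every principal submatrix of the scaled system matrix has real spectrum. Every $M$-matrix meets this condition for a suitable fixed diagonal parameter matrix. For symmetric $M$-matrices, two-sided bounds on the number of steps are given. For symmetric $H_+$-matrices with the standard diagonal parameter the answer can be negative, and the best worst-case convergence factor can exceed any number below the Chebyshev factor.

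## 1 Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.$$

Obstacle problems and optimal stopping problems lead to instances in which $A$ is an $M$-matrix; see [2, 6].

Bai [1] introduced the modulus-based matrix splitting methods, and Li [10] generalized them. Zheng, Li and Vong [19] added a relaxation step whose scalar parameter $\theta$ may change at every iteration. They proved convergence for $H_+$-matrices when $\theta$ lies in an interval around 1. Their optimal $\theta$ for a single step involves the unknown solution, and they left the search for better parameters open. Nonstationary extrapolation had been used by Hadjidimos and Tzoumas [9], and relaxation was later extended to positive definite matrices [17] and two-sweep methods [14]. Recently Sengar, Kumar and Deepmala [16] showed that an adaptive scalar extrapolation of projected splittings can remove one error component under strict complementarity. The global guarantees in these works are of linear convergence.

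Finite methods for $M$-matrices are also known. They inspect the iterate to select an active set, and then solve linear systems [4, 5] or, in the symmetric case, run conjugate gradients [12]. Prescribed step sizes can accelerate projected gradient methods [3], but that result does not give termination.

For a linear system, Richardson's iteration with the reciprocal eigenvalues as parameters stops after $n$ steps when the spectrum is real and nonzero (see, e.g., [18]). This suggests the following question, which to our knowledge has not been considered.

*Can the scalar parameters of [19] be chosen from the matrix alone so that the method reaches the exact solution for every $q$ and every initial vector?*

The linear argument does not apply. Long steps change the signs of the iterate, the linear pieces of the iteration do not commute, and a scalar parameter cannot act on one component without acting on the others. We study the question for the Jacobi splitting, in exact arithmetic. With $\Omega_1,\Omega_2$ the fixed diagonal parameter matrices of the method, the contributions are as follows.

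- Let $A$ be an $M$-matrix and $\Omega_2\ge D_{A\Omega_1}$. A terminating sequence exists if and only if all principal submatrices of $(\Omega_2+D_{A\Omega_1})^{-1}A\Omega_1$ have real spectrum. Otherwise the worst-case convergence is at best linear (Theorem 3.11). Every $M$-matrix satisfies the condition for some $\Omega_1,\Omega_2$ (Corollary 3.12).
- If in addition $A$ is symmetric, the condition always holds. The shortest length then equals the number of distinct eigenvalues of these submatrices, up to a factor polynomial in $n$ and in the reciprocal of the smallest eigenvalue (Theorem 3.13).
- For $\Omega_1=I$ and $\Omega_2=D_A$, there is a symmetric, strictly diagonally dominant matrix of order 10 with no terminating sequence (Theorem 4.15). For suitable larger symmetric $H_+$-matrices, no prescribed sequence improves on the Chebyshev factor by more than an arbitrarily small amount (Theorem 4.17).

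We use the following notation. Inequalities and absolute values are entrywise, $x^\pm=(|x|\pm x)/2$, $D_A$ is the diagonal part of $A$, and $\rho(\cdot)$ is the spectral radius. For a nonempty index set $\alpha$, $x_\alpha$ is the subvector and $A_\alpha$ the principal submatrix. Matrices of order one count as irreducible. An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse. An $H_+$-matrix has positive diagonal, and its comparison matrix $\langle A\rangle=D_A-|A-D_A|$ is an $M$-matrix. Such a matrix has positive principal minors, so LCP$(q,A)$ has a unique solution $z^*$ [6].

Section 2 states the method and a necessary condition for termination. Section 3 treats $M$-matrices and Section 4 treats $H_+$-matrices. Section 5 applies the results to the two test problems of [19], and Section 6 concludes.

## 2 The relaxation modulus-based Jacobi method with prescribed parameters

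Throughout, $A$ has positive principal minors, $\Omega_1,\Omega_2$ are positive diagonal matrices, and $\Lambda=\Omega_2+D_{A\Omega_1}$.

**Method 2.1** [19] *Given $x^{(0)}\in\mathbf R^n$ and nonzero real numbers $\theta_1,\theta_2,\dots$, compute*

$$\begin{cases}\Lambda x^{(k-\frac12)}=(D_{A\Omega_1}-A\Omega_1)x^{(k-1)}+(\Omega_2-A\Omega_1)|x^{(k-1)}|-q,\\ x^{(k)}=(1-\theta_k)x^{(k-1)}+\theta_kx^{(k-\frac12)},\end{cases}$$

*and put $z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)})$.*

Define

$$B=2\Lambda^{-1}A\Omega_1,\qquad C=2\Lambda^{-1}\Omega_2,\qquad F(x)=Bx^+-Cx^-.$$

The vector $x^*=\frac12\big(\Omega_1^{-1}z^*-\Omega_2^{-1}(Az^*+q)\big)$ satisfies $z^*=2\Omega_1(x^*)^+$ and $F(x^*)=-\Lambda^{-1}q$. Hence Method 2.1 reads

$$x^{(k)}=x^{(k-1)}-\theta_k\big(F(x^{(k-1)})-F(x^*)\big).\tag{1}$$

Every $x^*\in\mathbf R^n$ occurs, namely for $q=-\Lambda F(x^*)$.

**Definition 2.2** A *schedule* is a finite sequence $(\theta_1,\dots,\theta_N)$ of nonzero real numbers. It is *exact* if $z^{(N)}=z^*$ for all $q$ and $x^{(0)}$. The least length of an exact schedule is $N_*$, with $N_*=\infty$ if there is none. The *optimal convergence factor* is

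$$\chi=\liminf_{N\to\infty}\mathcal E_N^{1/N},\qquad \mathcal E_N=\inf_{\theta_1,\dots,\theta_N}\ \sup_{q,\ x^{(0)}\ne x^*}\frac{\|z^{(N)}-z^*\|_2}{\|x^{(0)}-x^*\|_2}.$$

An exact schedule stays exact when further steps are put in front of it. Thus $N_*<\infty$ implies $\chi=0$.

Let $d$ be the degree of the least common multiple of the minimal polynomials of all $B_\alpha$.

**Lemma 2.3** *We have $N_*\ge d$. If some $B_\alpha$ has a nonreal eigenvalue $\lambda$, then $\chi\ge|\operatorname{Im}\lambda|/|\lambda|>0$.*

*Proof* Fix $\alpha$ and a schedule, and let $p(t)=\prod_k(1-\theta_kt)$. Take $x_i^*=1$ for $i\in\alpha$ and $x_i^*=-1$ otherwise. If $x^{(0)}$ is close enough to $x^*$, then $x^{(0)},\dots,x^{(N)}$ have the signs of $x^*$, and (1) gives

$$(x^{(N)}-x^*)_\alpha=p(B_\alpha)(x^{(0)}-x^*)_\alpha.$$

Exactness therefore forces $p(B_\alpha)=0$ for every $\alpha$, so $N\ge d$. The second assertion follows from $\|p(B_\alpha)\|_2\ge|p(\lambda)|$ and from $|1-\theta\lambda|\ge|\operatorname{Im}\lambda|/|\lambda|$ for real $\theta$. □

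## 3 Termination analysis for $M$-matrices

In this section we assume that

$$A\text{ is an }M\text{-matrix},\qquad\Omega_2\ge D_{A\Omega_1}.\tag{2}$$

The inequality is the one in [19, (19)]. Then $B$ is an $M$-matrix and

$$b_{ii}+c_{ii}=2,\qquad0<b_{ii}\le1\le c_{ii},\qquad C-B\ge0.\tag{3}$$

Fix $v>0$ and $\mu>0$ with $Bv\ge\mu v$. Necessarily $\mu\le1$. Put

$$L=\frac2\mu,\qquad K=2+\Big\lceil\frac5\mu\ln\frac2\mu\Big\rceil,\qquad\|y\|=\max_{i\in\alpha}\frac{|y_i|}{v_i}\quad(y\in\mathbf R^\alpha).$$

For $y^*\in\mathbf R^\alpha$, the *$\alpha$-iteration with solution $y^*$* consists of the steps

$$T_\theta(y)=y-\theta\big(F_\alpha(y)-F_\alpha(y^*)\big),\qquad F_\alpha(y)=B_\alpha y^+-C_\alpha y^-.$$

We need several lemmas. The first is a theorem of Micchelli and Willoughby, which has also been used for hitting times of Markov chains [7].

**Lemma 3.4** [11, Theorem 3.2] *Let $S$ be a real symmetric, entrywise nonnegative matrix with eigenvalues $s_1\le\dots\le s_r$, listed with multiplicity. Then $(S-s_1I)\cdots(S-s_jI)\ge0$ for $j=1,\dots,r$.*

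**Lemma 3.5** *In the norm $\|\cdot\|$, the map $T_1$ has Lipschitz constant at most $1-\mu$, and $T_\theta$ has Lipschitz constant at most $L$ for $0<\theta\le1/\mu$. Every real eigenvalue of $B_\alpha$ is at least $\mu$.*

*Proof* For any $y,y'$ there is a diagonal matrix $0\le E\le I$ with

$$T_1(y)-T_1(y')=\big(I-B_\alpha E-C_\alpha(I-E)\big)(y-y').$$

By (3), the $i$th diagonal entry of this matrix has modulus at most $1-b_{ii}$. Its weighted absolute off-diagonal row sum is at most $\sum_{j\ne i}|b_{ij}|v_j/v_i\le b_{ii}-\mu$. So its norm is at most $1-\mu$. The same estimate with $E=I$ gives the eigenvalue bound. Finally, $T_\theta=(1-\theta)I+\theta T_1$ and $|1-\theta|+\theta\le L$. □

**Definition 3.6** A list $(t_1,\dots,t_\ell)$ of numbers in $(0,1/\mu]$ is a *positive annihilator* of $B_\alpha$ if the matrices

$$Q_0=I,\qquad Q_j=(I-t_1B_\alpha)\cdots(I-t_jB_\alpha)$$

satisfy $Q_j\ge0$ for all $j$ and $Q_\ell=0$.

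**Lemma 3.7** *Suppose that $B_\alpha$ has only real eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, where $r=|\alpha|$.*

(a) *If $B_\alpha$ is irreducible, it has a positive annihilator.*

(b) *If $A$ is symmetric, $(1/\lambda_1,\dots,1/\lambda_r)$ is a positive annihilator of $B_\alpha$. So is every nondecreasing list in $(0,1/\mu]$ that contains these numbers with their multiplicities.*

*Proof* (a) The matrix $H=I-\frac12B_\alpha$ is nonnegative and irreducible with positive diagonal, hence primitive. By the Perron–Frobenius theorem, $\lambda_r$ is simple and $(1-\lambda_r/2)^{-k}H^k\to\Pi>0$, where $\Pi B_\alpha=\lambda_r\Pi$. Thus, for $j<r$,

$$(1-\lambda_r/2)^{-k}H^k\prod_{i\le j}(I-B_\alpha/\lambda_i)\ \longrightarrow\ \prod_{i\le j}(1-\lambda_r/\lambda_i)\,\Pi>0.$$

For large $k$, take $k$ copies of $\frac12$ followed by $1/\lambda_1,\dots,1/\lambda_r$. The partial products are nonnegative, and the full product vanishes by the Cayley–Hamilton theorem.

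(b) The matrix $(\Lambda\Omega_1)^{1/2}B(\Lambda\Omega_1)^{-1/2}$ is symmetric, and $I-B_\alpha\ge0$. Lemma 3.4, applied to the symmetrized form of $I-B_\alpha$, gives

$$P_j:=\prod_{i\le j}(\lambda_iI-B_\alpha)\ge0\quad(0\le j\le r),\qquad P_r=0.$$

This proves the first assertion.

For the second, consider an initial segment of the longer list. Let $j$ be maximal such that the segment contains $1/\lambda_1,\dots,1/\lambda_j$ with multiplicity. Its product is a positive multiple of $P_j\prod_\nu(\nu I-B_\alpha)$, where $\nu$ runs over the reciprocals of the other entries. If $j=r$, the product is zero. If $j<r$, the segment omits a copy of $1/\lambda_{j+1}$, so every $\nu\ge\lambda_{j+1}$. The identity

$$(\nu I-B_\alpha)P_i=P_{i+1}+(\nu-\lambda_{i+1})P_i\qquad(j\le i<r)$$

then shows that the product is a nonnegative combination of $P_j,\dots,P_r$. □

The main idea is to run a positive annihilator backwards and then forwards. When the solution is nonnegative, the backward run places the iterate above it, whatever sign changes occur on the way. The forward run then meets no nonlinearity.

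**Lemma 3.8** *Let $(t_1,\dots,t_\ell)$ be a positive annihilator of $B_\alpha$. From any initial vector, the $\alpha$-iteration with parameters*

$$t_\ell,\dots,t_2,t_1,t_1,t_2,\dots,t_\ell\tag{4}$$

*ends at a vector $y$ with $\|y-y^*\|\le2L^{2\ell}\|(y^*)^-\|$.*

*Proof* First let $y^*\ge0$. Since $F_\alpha(y)=B_\alpha y-(C-B)_\alpha y^-$,

$$T_t(y)-y^*=(I-tB_\alpha)(y-y^*)+t(C-B)_\alpha y^-.\tag{5}$$

Let $y_{[j]}$ be the iterate to which $t_j$ is applied in the first half of (4). The error after that half is

$$u=Q_\ell(y_{[\ell]}-y^*)+\sum_{j=1}^\ell t_jQ_{j-1}(C-B)_\alpha y_{[j]}^-\ \ge0.$$

By induction, the iterate after $j$ steps of the second half is $y^*+Q_ju$. Indeed, this vector is nonnegative, so the last term of (5) vanishes in the next step. For $j=\ell$ we obtain $y^*$.

For general $y^*$, compare with the iteration that has the same initial vector and the solution $(y^*)^+$. That iteration ends at $(y^*)^+$. The two maps with parameter $t$ differ by the constant vector $tC_\alpha(y^*)^-$, whose norm is at most $L\|(y^*)^-\|$. Lemma 3.5 and $L\ge2$ give

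$$\|y-y^*\|\le\|y-(y^*)^+\|+\|(y^*)^-\|\le(L^{2\ell}+\dots+L+1)\|(y^*)^-\|\le2L^{2\ell}\|(y^*)^-\|.\qquad\square$$

*Remark 3.9* Let $A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$, $\Omega_1=\Omega_2=I$, $q=0$ and $x^{(0)}=(1,-1)^T$. The reciprocal eigenvalues are $\frac23$ and $2$, and neither order of these two steps solves the problem. The palindrome $2,\frac23,\frac23,2$ produces $(-1,2)$, $(\frac13,\frac23)$, $(\frac13,\frac13)$, $(0,0)$.

The *block* of a list $(t_1,\dots,t_\ell)$ is the sequence (4) followed by $(K-2)\ell$ ones. It has length $K\ell$. In a run of Method 2.1 with $N$ steps, call the index $i$ *settled at time $k$* if $z_i^{(l)}=z_i^*$ for all $k\le l\le N$.

**Lemma 3.10** *Consider a schedule made of blocks of lists in $(0,1/\mu]$ with nonincreasing lengths. Suppose that one of the lists is a positive annihilator of $B_\alpha$. Suppose also that, when its block begins, every $j\notin\alpha$ with $b_{ij}\ne0$ for some $i\in\alpha$ is settled. Then some index in $\alpha$ is settled when this block ends.*

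*Proof* From the beginning of the block onwards, (1) shows that $x_\alpha^{(k)}$ follows the $\alpha$-iteration with solution $x_\alpha^*$. Let $\ell$ be the length of the list and let $\zeta=\|(x^*_\alpha)^-\|$. Since $(1-\mu)^{K-2}\le L^{-5}$, Lemmas 3.5 and 3.8 bound the error at the end of the block by

$$2L^{2\ell}L^{-5\ell}\zeta\le L^{-2\ell}\zeta.$$

By Lemma 3.5, a complete later block does not increase this error, and an initial part of a later block multiplies it by at most $L^{2\ell}$. Hence $\|x_\alpha^{(k)}-x_\alpha^*\|\le\zeta$ at all remaining times.

If $\zeta=0$, all of $\alpha$ is settled. Otherwise choose $i\in\alpha$ with $x_i^*=-\zeta v_i$. Then $x_i^{(k)}\le x_i^*+\zeta v_i=0$, so $z_i^{(k)}=0=z_i^*$ at all remaining times. □

We can now prove the termination criterion.

**Theorem 3.11** *Under assumption (2), the following statements are equivalent.*

(i) *Method 2.1 has an exact schedule.*

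(ii) *$\chi=0$.*

(iii) *Every principal submatrix of $B$ has only real eigenvalues.*

*If they hold, there is an exact schedule with all parameters in $(0,1/\mu]$.*

*Proof* The implications (i)⇒(ii)⇒(iii) were shown in Section 2. Assume (iii). By Lemma 3.7(a), choose a positive annihilator for each irreducible $B_\alpha$. Append ones so that all these lists have the same length. A *pass* consists of their blocks, in any order. We claim that $n$ passes form an exact schedule.

Fix $q$ and $x^{(0)}$, and let $U$ be the set of indices that are not settled at the beginning of a pass. If $U\ne\emptyset$, the Frobenius normal form of $B_U$ provides $\alpha\subseteq U$ such that $B_\alpha$ is irreducible and $b_{ij}=0$ for $i\in\alpha$, $j\in U\setminus\alpha$. By Lemma 3.10, an index of $\alpha$ is settled by the end of the pass. After $n$ passes all indices are settled. □

Condition (iii) can always be arranged by the graded scaling of Fisher and Fuller [8]. We include the short argument because it is needed for all principal submatrices at once.

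**Corollary 3.12** *Let $A$ be any $M$-matrix, $\Omega_1=I$ and $\Omega_2=2\operatorname{diag}(\varepsilon^{-1},\dots,\varepsilon^{-n})-D_A$. For all sufficiently small $\varepsilon>0$, Method 2.1 has an exact schedule.*

*Proof* For small $\varepsilon$, (2) holds and $B=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)A$. Let $\alpha=\{i_1<\dots<i_r\}$ and $i_0=0$. Then

$$\det(\lambda I-B_\alpha)=\sum_{j=0}^r(-1)^ja_j\,\varepsilon^{i_1+\dots+i_j}(1+O(\varepsilon))\lambda^{r-j},$$

where $a_0=1$ and $a_1,\dots,a_r>0$ are the leading principal minors of $A_\alpha$. At $\lambda=\varepsilon^{i_k+1/2}$, the ratio of term $j$ to term $j-1$ has exact order $\varepsilon^{i_j-i_k-1/2}$. So term $k$ dominates and the determinant has the sign $(-1)^k$, for $k=0,\dots,r$. Hence $B_\alpha$ has $r$ real eigenvalues, and Theorem 3.11 applies. □

Now let $A$ be symmetric. Then every $B_\alpha$ is diagonalizable with real spectrum, so $d$ is the number of distinct eigenvalues of all principal submatrices of $B$. Also $B$ is a direct sum of irreducible matrices. Taking their Perron vectors for $v$, we may let $\mu$ be the smallest eigenvalue of $B$. Let $\sigma$ be the sum of the degrees of the distinct characteristic polynomials of the irreducible $B_\alpha$.

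**Theorem 3.13** *If (2) holds and $A$ is symmetric, then*

$$d\le N_*\le K\min\{\sigma,\ n^2d\}.$$

*Proof* The lower bound is Lemma 2.3.

For the bound $K\sigma$, take one block for each of the distinct characteristic polynomials, built from its reciprocal roots in nondecreasing order. Arrange the blocks by nonincreasing degree. We claim that, once the blocks of degree greater than $r$ have been run, every connected component of the unsettled indices in the graph of $A$ has at most $r$ elements. This is trivial for $r=n$. Suppose it holds for some $r\ge1$. A component with exactly $r$ elements has only settled neighbours. By Lemmas 3.7(b) and 3.10, it loses an element during the blocks of degree $r$. This proves the claim for $r-1$, and the case $r=0$ is exactness.

For the bound $Kn^2d$, list the reciprocals of the $d$ eigenvalues in nondecreasing order, each $n$ times. By Lemma 3.7(b), this list is a positive annihilator of every $B_\alpha$. Repeat its block $n$ times, and apply Lemma 3.10 to the set of unsettled indices each time. □

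If the characteristic polynomials above have simple roots and are pairwise coprime, then $\sigma=d$. In that case $N_*$ is determined up to the factor $K$, which depends on $\mu$ only.

## 4 The optimal parameters for $H_+$-matrices

Convergence theorems for modulus-based methods usually pass from $M$-matrices to $H_+$-matrices through the comparison matrix. Theorem 3.11 does not. In this section $A=I-J$, where $J$ is symmetric with zero diagonal, and $\Omega_1=\Omega_2=I=D_A$. Then $B=A$, so condition (iii) holds, and (1) becomes

$$x^{(k)}-x^*=(1-\theta_k)(x^{(k-1)}-x^*)+\theta_kJ\big((x^{(k-1)})^+-(x^*)^+\big).\tag{6}$$

We construct a plane that every step maps *onto* itself, whatever its parameter. Let $V\in\mathbf R^{5\times2}$ have the rows $(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$, $j=0,\dots,4$, and put $h(y)=2V^T|Vy|$. Since $V^TV=\frac52I$,

$$4V^T(Vy)^+=5y+h(y).\tag{7}$$

**Lemma 4.14** *We have $\|(Vy)^+\|_2\ge\|y\|_2$ for all $y\in\mathbf R^2$. Moreover, for all real $a$ and $b\ne0$ and every $y'\in\mathbf R^2$, there is $y\in\mathbf R^2$ with*

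$$ay+bh(y)=y',\qquad\|y'\|_2\ge\max\Big\{\frac{|b|}5,\ |a|-\frac{|b|}4\Big\}\|y\|_2.$$

*Proof* The map $h$ is continuous, even and positively homogeneous, and it commutes with the rotation $R$ through $72^\circ$. On the sector $\Sigma=\{y:|y_2|\le y_1\tan18^\circ\}$ the entries of $Vy$ have the weak signs $+,+,-,-,+$. This gives

$$h(y)=\big((2-\sqrt5)y_1,\ \sqrt5\,y_2\big)^T\qquad(y\in\Sigma).$$

Because $\tan^218^\circ=1-2/\sqrt5$, we have $(2-\sqrt5)\|y\|_2^2\le y^Th(y)\le0$ on $\Sigma$. The ten sectors $\pm R^j\Sigma$ cover the plane, so

$$|y^Th(y)|\le\tfrac14\|y\|_2^2\qquad(y\in\mathbf R^2).\tag{8}$$

By (7) and (8), $\|(Vy)^+\|_2^2=y^TV^T(Vy)^+\ge\frac{19}{16}\|y\|_2^2$.

For the second assertion, divide by $b$ and, if necessary, replace $y$ by $-y$. It then suffices to treat $f(y)=h(y)-\tau y$ with $\tau=|a/b|$.

Case 1: $\tau\ge\frac12$. By (8), $-y^Tf(y)\ge(\tau-\frac14)\|y\|_2^2$. Thus $-f$ is continuous and coercive, and hence onto by Brouwer's theorem [13]. Also $\|f(y)\|_2\ge(\tau-\frac14)\|y\|_2$, and $\tau-\frac14>\frac15$.

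Case 2: $0\le\tau<\frac12$. On $\Sigma$, $f$ is the linear map $\operatorname{diag}\big(-(\sqrt5-2+\tau),\ \sqrt5-\tau\big)$. It maps $\Sigma$ onto a sector whose half-angle $\phi$ satisfies

$$\tan\phi=\frac{\sqrt5-\tau}{\sqrt5-2+\tau}\tan18^\circ>\sqrt5\tan18^\circ=\tan36^\circ.$$

Hence the five sectors $f(R^j\Sigma)=R^jf(\Sigma)$ cover the plane. On each $R^j\Sigma$ we have $\|f(y)\|_2\ge(\sqrt5-2+\tau)\|y\|_2$, and $\sqrt5-2+\tau\ge\max\{\frac15,\tau-\frac14\}$. □

**Theorem 4.15** *Let*

$$G=\tfrac14VV^T,\qquad A=\begin{pmatrix}I&-G\\-G&I\end{pmatrix}\in\mathbf R^{10\times10},\qquad q=0,\qquad\Omega_1=\Omega_2=I.$$

*Then $A$ is symmetric and strictly diagonally dominant. For every infinite sequence of nonzero real parameters there is $x^{(0)}\ne0$ with*

$$\|z^{(k)}-z^*\|_2\ge64^{-k}\|x^{(0)}\|_2\qquad\text{for all }k.$$

*In particular, $A$ has no exact schedule, although $\langle A\rangle$ has one.*

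*Proof* The entries of $G$ are $\frac14\cos\frac{2\pi(i-j)}5$, so the row sums of $|G|$ equal $(1+\sqrt5)/4<1$. Here $x^*=z^*=0$. By (6) and (7), the plane of vectors $x=(Vy,Vy)$ is invariant, and a step acts on it by

$$y\mapsto\big(1-\tfrac{11}{16}\theta\big)y+\tfrac\theta{16}h(y).$$

The constant in Lemma 4.14 is $\max\{|\theta|/80,\ |1-\frac{11}{16}\theta|-|\theta|/64\}$. It is at least $1/64$: use the first term for $|\theta|\ge\frac54$ and the second otherwise.

Given $N$, choose $y^{(N)}\ne0$ and obtain $y^{(N-1)},\dots,y^{(0)}$ successively from Lemma 4.14. Scale the trajectory so that $\|y^{(0)}\|_2=1$. Then $\|y^{(k)}\|_2\ge64^{-k}$ for $k\le N$. The unit vectors $y^{(0)}$ with this property form nonempty compact sets that decrease with $N$, so one of them works for all $k$. For this vector, $\|x^{(0)}\|_2=\sqrt5$ and

$$\|z^{(k)}\|_2=2\sqrt2\,\|(Vy^{(k)})^+\|_2\ge2\sqrt2\cdot64^{-k}.$$

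The statement about $\langle A\rangle$ follows from Theorem 3.11. □

*Remark 4.16* The obstruction also occurs for the choice $\Omega_1=I$, $\Omega_2=2D_A$ used in the experiments of [19]. The matrix

$$A=2I-\begin{pmatrix}G+\frac34I&G-\frac34I\\G-\frac34I&G+\frac34I\end{pmatrix}$$

has unit diagonal and the eigenvalues $\frac12,\frac34,2$, so it is symmetric positive definite. On the same plane it gives the same iteration, with $\theta$ replaced by $\frac43\theta$.

For a symmetric linear system whose spectrum is only known to lie in $[1-\beta,1+\beta]$, Chebyshev parameters give the convergence factor

$$c(\beta)=\frac\beta{1+\sqrt{1-\beta^2}},$$

and knowledge of the matrix reduces the factor to zero. For complementarity problems, knowledge of the matrix may fail to bring the factor appreciably below $c(\beta)$.

**Theorem 4.17** *Let $0<\beta<1$ and $0<\eta<c(\beta)$. There is a symmetric $H_+$-matrix $A$ with unit diagonal and $\rho(|I-A|)\le\beta$ such that $\chi\ge\eta$ for $\Omega_1=\Omega_2=I$.*

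*Proof* Choose $\beta_0\in(0,\beta)$ and $\delta>0$ with $\ln c(\beta_0)\ge\ln\eta+2\delta$, and put $\mathcal I=[1-\beta_0,1+\beta_0]$. Let $0<\varepsilon<\frac1{36}$ satisfy $\beta_0+20\varepsilon\le\beta$. It will be fixed in Step 2. Define

$$\gamma(\lambda,\theta)=\max\big\{\varepsilon|\theta|/5,\ |1-\theta\lambda|-6\varepsilon|\theta|\big\}.$$

*Step 1: one matrix for each $\lambda\in\mathcal I$.* Put $t=1-\lambda$, and let $\pm$ denote the sign of $t$ (plus if $t=0$). Define

$$U=\begin{pmatrix}2\sqrt\varepsilon\,V\\\sqrt{|t|}\,I_2\end{pmatrix},\qquad J_\lambda=\pm\begin{pmatrix}0&UU^T\\UU^T&0\end{pmatrix}.$$

Then $\rho(|J_\lambda|)\le\rho(|U|^T|U|)\le|t|+20\varepsilon\le\beta$. Take $x^*=(w,w)$ with $w=(0,0,0,0,0,1,1)^T$. For $\|y\|_2\le1$,

$$(w+Uy)^+-w=\big(2\sqrt\varepsilon(Vy)^+,\ \sqrt{|t|}\,y\big).$$

By (6) and (7), a step therefore acts on $x=x^*+(Uy,Uy)$ by

$$y\mapsto(1-\theta\lambda\pm5\varepsilon\theta)y\pm\varepsilon\theta h(y).$$

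For this map the constant in Lemma 4.14 is at least $\gamma(\lambda,\theta)$. Given a schedule, construct a nonzero trajectory backwards as before, and scale it so that $\|y^{(k)}\|_2\le1$ for all $k\le N$. We have $\|x^{(0)}-x^*\|_2\le\sqrt2\|y^{(0)}\|_2$ and $\|z^{(N)}-z^*\|_2\ge4\sqrt{2\varepsilon}\|y^{(N)}\|_2$. Hence

$$\frac{\|z^{(N)}-z^*\|_2}{\|x^{(0)}-x^*\|_2}\ge4\sqrt\varepsilon\prod_{k=1}^N\gamma(\lambda,\theta_k).\tag{9}$$

*Step 2: averaging over $\lambda$.* Let $\omega$ be the arcsine probability measure on $[-1,1]$. For real $\xi$, the classical potential $\int\ln|\xi-u|\,d\omega(u)$ equals $-\ln2$ if $|\xi|\le1$, and equals $\ln\big((|\xi|+\sqrt{\xi^2-1})/2\big)$ otherwise [15]. Let $\nu$ be the image of $\omega$ under $\lambda=(1-\beta_0^2)/(1-\beta_0u)$. It is an atomless probability measure on $\mathcal I$. Since $1-\theta\lambda=(\xi-u)/(\beta_0^{-1}-u)$ for a real $\xi$ depending on $\theta$,

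$$\int\ln|1-\theta\lambda|\,d\nu(\lambda)\ge\ln c(\beta_0)\qquad(\theta\in\mathbf R).$$

We always have $|1-\theta\lambda|\le\gamma+6\varepsilon|\theta|\le31\gamma$. If $|\lambda-1/\theta|\ge\sqrt\varepsilon$, we also have $\gamma\ge(1-6\sqrt\varepsilon)|1-\theta\lambda|$. Let $M(\varepsilon)$ be the largest $\nu$-measure of an interval of length $2\sqrt\varepsilon$. Then, for all $\theta\ne0$,

$$\int\ln\gamma(\lambda,\theta)\,d\nu(\lambda)\ge\ln c(\beta_0)+\ln(1-6\sqrt\varepsilon)-M(\varepsilon)\ln31.$$

Since $M(\varepsilon)\to0$ as $\varepsilon\to0$, we can fix $\varepsilon$ so that the right-hand side is at least $\ln\eta+\delta$.

*Step 3: a finite direct sum.* The function $\gamma(\cdot,\theta)$ has Lipschitz constant $|\theta|$ and is at least $\varepsilon|\theta|/5$. So $\ln\gamma(\cdot,\theta)$ has Lipschitz constant $5/\varepsilon$, independently of $\theta$. Choose a finite set $\Gamma\subset\mathcal I$ that has a point within $\varepsilon\delta/5$ of each point of $\mathcal I$, and put

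$$A=I-\bigoplus_{\lambda\in\Gamma}J_\lambda.$$

This is a symmetric matrix with unit diagonal and $\rho(|I-A|)\le\beta<1$, hence an $H_+$-matrix.

For any schedule, Step 2 gives $\lambda'\in\mathcal I$ with $\sum_k\ln\gamma(\lambda',\theta_k)\ge N(\ln\eta+\delta)$. A nearest $\lambda\in\Gamma$ satisfies $\prod_k\gamma(\lambda,\theta_k)\ge\eta^N$. Apply (9) in that summand, and start the other summands at their solutions. This yields $\mathcal E_N\ge4\sqrt\varepsilon\,\eta^N$ for all $N$. □

## 5 Examples

We determine the growth of $N_*$ for the two test problems of [19], with the choice $\Omega_1=I$, $\Omega_2=2D_A$ made there. Thus $B=\frac23D_A^{-1}A$ and $C=\frac43I$. Let $n=m^2$ and $S_r=\operatorname{tridiag}(-1,4,-1)\in\mathbf R^{r\times r}$.

*Example 5.18* [19, Example 5.21] Let $A=I\otimes S_m-(Z+Z^2)\otimes I$, where $Z$ is the upper shift matrix of order $m$. We show that

$$N_*=\Theta(n^{3/2}).$$

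For the matrix $S_m$ alone we can take $v=(1,\dots,1)^T$ and $\mu=\frac13$, so $K=29$. Its irreducible principal submatrices are $S_1,\dots,S_m$. Theorem 3.13 gives an exact schedule of length $29m(m+1)/2$. If $x^+=(x^*)^+$, then $F(x)-F(x^*)=\frac43(x-x^*)$, so one more step with $\theta=\frac34$ gives $x=x^*$.

The matrix $A$ is block upper triangular with diagonal blocks $S_m$. Therefore $m$ repetitions of the extended schedule make the blocks of $x$ exact, from the last to the first. Hence $N_*\le m\big(29m(m+1)/2+1\big)$.

Conversely, $I\otimes S_r-(Z+Z^2)\otimes I$ is a principal submatrix of $A$ for each $r\le m$, and $Z+Z^2$ is nilpotent of index $m$. Each eigenvalue $4-2\cos\frac{j\pi}{r+1}$ of $S_r$ is thus an $m$-fold root of the minimal polynomial of this submatrix. Counting the distinct fractions $j/(r+1)$ with Euler's function $\varphi$, Lemma 2.3 gives

$$N_*\ge m\sum_{k=2}^{m+1}\varphi(k)=\Big(\frac3{\pi^2}+o(1)\Big)m^3.$$

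*Example 5.19* [19, Example 5.20] Let $A=8I-\mathcal A$, where $\mathcal A$ is the adjacency matrix of the $m\times m$ grid. We show that

$$2^{n/8-O(\sqrt n)}\le N_*\le29\,n2^n.$$

The upper bound is Theorem 3.13 with $\mu=\frac13$. For the lower bound we exhibit many induced subgraphs with different Perron roots.

Let $m\ge8$, and let $H$ be the $3\times3$ square in the upper left corner. Attach to its vertex $p_0=(2,3)$ a path $p_1=(2,4),p_2,\dots,p_r$. The path runs back and forth along the rows $2,6,10,\dots$ with index less than $m$, and changes rows along columns $m$ and $1$ alternately. Below each path vertex in an even column between $6$ and $m-2$ we may add a leaf or not. There are $n/8-O(\sqrt n)$ such choices, and no further edges are induced. Let $\delta_i\in\{0,1\}$ indicate a leaf at $p_i$. Note that $\delta_r=0$.

The Perron root $\lambda$ of the subgraph exceeds $\rho(\mathcal A_H)=2\sqrt2$. Let $u_i$ be the entry of the Perron vector at $p_i$, and put $s_i=u_i/u_{i-1}$ and $s_{r+1}=0$. The eigenvalue equations give

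$$\frac1{s_1}=\big[(\lambda I-\mathcal A_H)^{-1}\big]_{p_0p_0},\qquad\lambda\Big(\lambda-\frac1{s_i}\Big)=\delta_i+\lambda s_{i+1}\quad(1\le i\le r).$$

Since $\lambda^2>6$, backward induction shows that $1\le\lambda s_i<2$ for $1\le i\le r$. So $\lambda$ determines $s_1$, and for $i<r$ the numbers $\lambda$ and $s_i$ determine $\delta_i$ and $s_{i+1}$. Different choices of leaves therefore give different eigenvalues, and Lemma 2.3 applies.

By the proof of Lemma 2.3, every exact schedule for this example contains the parameter $1/\lambda_{\min}(B)$, which tends to $3$ as $m\to\infty$. The convergence interval proved in [19] for the same method and example is $(0,1.2)$.

## 6 Conclusions

For $M$-matrices with $\Omega_2\ge D_{A\Omega_1}$, prescribed scalar relaxation of the modulus-based Jacobi method obeys a dichotomy. If all principal submatrices of $B$ have real spectrum, one finite schedule solves every instance exactly. Otherwise the worst-case convergence is at best linear. For symmetric $H_+$-matrices with $\Omega_1=I$ and $\Omega_2=D_A$, real spectra do not suffice, and the optimal factor can exceed any number below the Chebyshev factor.

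The exact schedules require eigenvalues and exact arithmetic, and they can be exponentially long. They describe what relaxation can achieve and are not proposed as a practical solver. The lower bounds are worst-case statements over initial vectors and do not cover parameters chosen adaptively. We have not characterized termination for the Gauss–Seidel and SOR splittings. We also do not know whether $\chi$ can exceed $c(\beta)$ in the class of Theorem 4.17.
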